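\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}~}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\alg}{\texttt{Pool-PE}\xspace}

\title{Borrowed Critics: Offline Policy Selection\\ When Most Value Functions Are Wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

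\begin{abstract}
Value-function tournaments can evaluate a policy from offline data, provided that some candidate critic is accurate for that policy. We ask what can be done for policies that have no such critic. Suppose that each of $m$ policies comes with a critic that is exact with probability $p$ and arbitrary otherwise, and that we are not told which critics are exact. Under the coverage assumption of \texttt{BVFT}, with coefficient $C$, we estimate all $m$ normalized returns to accuracy $\epsilon$ with only
$O\big(C\sqrt{|\Acal|\ln(4C)}/(p\,\epsilon\,(1-\gamma))\big)$
exceptions, however large $m$ and the state space are. The algorithm uses no function class, runs in polynomial time, and needs an amount of data polylogarithmic in $m$. For two actions we prove a lower bound that matches in $C$, $p$, $\epsilon$ and $\gamma$ simultaneously, including the factor $\sqrt{\ln C}$. We also obtain the optimal top-$k$ regret for constant $p$.
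\end{abstract}

\section{Introduction and Related Works}
A hyperparameter sweep in offline reinforcement learning (RL) ends with a pool of policies $\pi_1,\ldots,\pi_m$ and critics $Q_1,\ldots,Q_m$, from which a few policies must be shortlisted for deployment. Zhang and Jiang \cite{ZJ21} approach this task with the tournament algorithm \texttt{BVFT} \cite{XJ21}, and find that poor critics are a major obstacle. They respond by refitting the critic of every policy with several off-policy evaluation (OPE) algorithms. Their ``Strategy~1'' then enters the critics of all policies in one tournament, so that each critic also helps to judge policies for which it was not trained.

Existing theory assigns no benefit to this pooling. The guarantee of \cite[Theorem~4]{ZJ21} treats one policy $\pi$ at a time and requires a candidate close to $Q^\pi$. The more recent LSTD-Tournament \cite{LZA25} and pairwise Bellman validation \cite{LSK26} also need a good candidate for the policy at hand, either a $Q$-function or an occupancy ratio. If nine fits out of ten fail, these results may be silent on nine tenths of the pool. This leads to our question:
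\begin{center}
\textbf{Can a policy with no good critic be evaluated using the critics of \textit{other} policies?}
\end{center}
There are two difficulties. No function in the pool need be close to $Q^\pi$. Moreover, a wrong critic can be statistically indistinguishable from a correct one, so we cannot begin by discarding the wrong ones. We nevertheless give a positive answer and determine its limits:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item We design \alg, whose errors beyond a tolerance $\epsilon$, \emph{summed over the whole pool}, are bounded independently of $m$ (Theorem~\ref{thm:upper}). It needs only the coverage assumption of \cite{XJ21,ZJ21} and a positive chance that each critic is accurate. Its top-$k$ regret against the policies with accurate critics decays as $1/k$ for any pool size.
\item We show that the resulting number of misjudged policies is optimal up to an absolute constant for two actions, even for algorithms with arbitrarily much data and computation (Theorem~\ref{thm:lower}). The same holds for the top-$k$ regret at constant $p$.
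\end{enumerate}
Generalization across policies has been explored empirically \cite{HSPB20}, as has the use of past value functions as features \cite{DBR21}. Value equivalence \cite{GBSS20} describes the models that agree on given policies and functions. Letcher et al.~\cite{LFG26} recover a finite stochastic MDP from the $Q$-functions of $|\Scal|$ different rewards, and show that the $Q$-functions of all policies for one reward need not identify it. Closest in technique is maximum-entropy model correction \cite{RKGF24}, which tilts a model to match queried next-state expectations; we borrow this tilting. Its bounds depend on the accuracy of the queries and on how well the target value function lies in their span. We assume neither, and we know of no earlier bound for untrusted critics that is independent of the pool size.

Our other tools are the update-on-mistake accounting of \cite{HR10}, the boosting loop of multicalibration \cite{HKRR18}, iterative fitting of occupancy ratios \cite{HCJ23,LK26}, and balancing weights with a doubly robust correction \cite{UHJ20}. The lower bound hides latent states by duplicating them, as in \cite{FKSX22,JRSW24}.

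\section{Preliminaries}
\para{Markov Decision Processes}
Consider an MDP $(\Scal,\Acal,P,R,\gamma,d_0)$ with finite state and action spaces, and let $H=1/(1-\gamma)$. We scale rewards to $[0,1-\gamma]$, so that $Q^\pi$ and the return $J(\pi)$ lie in $[0,1]$. We write $x=(s,a)$, $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, and $(\Tcal^\pi f)(x)=R(x)+\gamma\EE_{s'\sim P(\cdot|x)}f(s',\pi)$. A policy is also regarded as the function $x\mapsto\pi(a|s)$, and $\pi f$ denotes the \emph{pointwise product}.

\para{Offline Data}
We have $n$ i.i.d.~tuples $(x,r,s')$ with $x\sim\mu$, $r=R(x)$ and $s'\sim P(\cdot|x)$, together with $n$ samples from $d_0$. The distribution $\mu$ is unknown. Inner products and norms are those of $L^2(\mu)$ unless marked otherwise.

\begin{assumption}[\cite{XJ21,ZJ21}]\label{asm:cov}
$\mu$ has full support, $\mu(a|s)\ge1/C_\Acal$, $P(s'|x)\le C_\Scal\,\mu(s')$ and $d_0(s)\le C_\Scal\,\mu(s)$, where $C_\Scal C_\Acal\le C$.
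\end{assumption}

Define $\psi_x(s',a')=P(s'|x)/\mu(s',a')$ and $\psi_0(s,a)=d_0(s)/\mu(s,a)$. These functions take values in $[0,C]$, and
\begin{equation}\label{eq:psi}
\textstyle\ip{\psi_x}{f}=\EE_{s'\sim P(\cdot|x)}\sum_{a'}f(s',a'),\qquad \ip{\psi_0}{f}=\EE_{s\sim d_0}\sum_a f(s,a).
\end{equation}
Each has mean $|\Acal|$, and hence squared norm at most $C|\Acal|$. Let $\Gamma=\psi_0\otimes\psi_0+\EE_{x\sim\mu}[\psi_x\otimes\psi_x]$, where $(f\otimes f)g=\ip fg f$. For all $w$ and $f$,
\begin{equation}\label{eq:gamma}
\tr\Gamma\le2C|\Acal|,\qquad \ip{\psi_0}f^2\le\ip f{\Gamma f},\qquad
\ip{\EE_{x\sim\mu}[w(x)\psi_x]}{f}^2\le\|w\|^2\ip f{\Gamma f}.
\end{equation}

\para{Policy Selection with Unreliable Critics}
The pool is a random sequence $(\pi_t,Q_t)_{t=1}^m$ with $Q_t:\Scal\times\Acal\to[0,1]$. Fix $\alpha\ge0$ and call $Q_t$ \emph{accurate} if $\|Q_t-Q^{\pi_t}\|_\infty\le\alpha$.

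\begin{assumption}\label{asm:pool}
The pool is independent of the holdout data. Given $\pi_1,Q_1,\ldots,\pi_{t-1},Q_{t-1},\pi_t$, the critic $Q_t$ is accurate with probability at least $p>0$.
\end{assumption}

The policies may be chosen adaptively and need not resemble one another. An inaccurate critic may be designed by an adversary who knows the MDP and the earlier pairs. The learner is not told $p$, $\alpha$, or which critics are accurate. It outputs estimates $\tilde J_1,\ldots,\tilde J_m$, and shortlists the $k$ policies with the largest estimates.

\section{Background: From Pairwise to Joint Partitions}\label{sec:joint}
\texttt{BVFT} partitions $\Scal\times\Acal$ by the values of two critics. For a partition $\phi$, let $\Pi_\phi$ be conditional expectation under $\mu$ given the cell. Averaging $R$ and $P$ within cells gives an MDP $M_\phi$ on the original states. Its Bellman operator is $\Pi_\phi\Tcal^\pi$, and it still satisfies Assumption~\ref{asm:cov} \cite{XJ21}. Write $J_\phi(\pi)$ for the return in $M_\phi$.

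To see why pooling helps, ignore sampling error and partition by everything seen so far. Let $\phi_t$ be the coarsest partition on whose cells $\pi_1,\ldots,\pi_t$ and $Q_1,\ldots,Q_{t-1}$ are constant, and let $\phi_{m+1}$ use the whole pool. Note that $J_{\phi_t}(\pi_t)$ \emph{does not use the critic of $\pi_t$}.

\begin{proposition}\label{prop:joint}
Under Assumption~\ref{asm:cov}, every pool satisfies
\[
\sum_{t:\,Q_t=Q^{\pi_t}}|J_{\phi_t}(\pi_t)-J(\pi_t)|\le HC\sqrt{|\Acal|\ln(2C)}.
\]
\end{proposition}
\begin{proof}
Fix such a $t$, and put $\pi=\pi_t$, $\Pi_t=\Pi_{\phi_t}$ and $u=Q_t-\Pi_tQ_t$. Then $u$ is the Bellman residual of $Q_t$ in $M_{\phi_t}$. Telescoping gives $J(\pi)-J_{\phi_t}(\pi)=H\ip wu$, where $w$ is the normalized discounted occupancy of $\pi$ in $M_{\phi_t}$, divided by $\mu$. We have $\|w\|^2\le C$ and
\[
w=\pi\cdot\big((1-\gamma)\psi_0+\gamma\,\EE_{x\sim\mu}[(\Pi_tw)(x)\psi_x]\big).
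\]
The function $\pi u$ lies in the range of the orthogonal projection $\Pi_{t+1}-\Pi_t$. So \eqref{eq:gamma} gives
\[
\ip wu^2\le C\ip{\pi u}{\Gamma(\pi u)}\le C\|u\|^2\tr\big(\Gamma(\Pi_{t+1}-\Pi_t)\big).
\]
These traces sum to at most $2C|\Acal|$.

Let $o\sim\mathrm{Bernoulli}(HR(x))$, and let $I_t$ be the mutual information between $\phi_t(x)$ and $(o,s')$. Now $Q_t(x)$ is the conditional mean of $(1-\gamma)o+\gamma Q_t(s',\pi)\in[0,1]$ given $\phi_{t+1}(x)$, so Pinsker's inequality gives $2\|u\|^2\le I_{t+1}-I_t$. The sequence $I_t$ is nondecreasing, and is at most $\ln(2C)$ by Assumption~\ref{asm:cov}. Cauchy--Schwarz over $t$ completes the proof.
\end{proof}

Each error is thus charged to the geometric mean of two increments, and both increments have bounded sums. Wrong critics do no harm, since they only refine the partition. Finally, the error at $t$ is determined before $Q_t$ is drawn. When $\alpha=0$, the expected sum over \emph{all} $t$ is therefore at most $1/p$ times the bound above.

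\section{Pooled Evaluation with Polynomial Resources}\label{sec:alg}
The joint partition can have exponentially many cells, so $M_{\phi_t}$ cannot be estimated with a reasonable amount of data. \alg replaces the partition by two objects, one for each increment in the proof.

The first is a model $q(y|x)$ over outcomes $y=(o,j)\in\{0,1\}\times[N]$. Here $o$ is a reward bit, and $j$ indexes \emph{anchor states} $z_1,\ldots,z_N$, taken from the first coordinate of $N$ data tuples. The second is a list $\Fcal$ of test functions. Initially $q$ is uniform and $\Fcal$ is empty. For $t=1,\ldots,m$, with $(\pi,Q)=(\pi_t,Q_t)$, the algorithm takes three steps. Appendix~\ref{app:alg} specifies the constants $\tau,\eta,L,N$, the fitting routine, and the use of data.

\para{Step 1: Evaluate $\pi$ without Its Critic}
For $h=0,\ldots,L-1$, fit a weight $\omega_h:\Scal\times\Acal\to[0,2C]$ to the target $\kappa_h$, where
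\[
\kappa_0=\psi_0,\qquad\kappa_{h+1}=\EE_{x\sim\mu}[\pi(x)\omega_h(x)\psi_x].
\]
The targets are unknown, but their moments can be estimated by \eqref{eq:psi}. With $\zeta_h=\kappa_h-\omega_h$, the fit ensures that
\begin{equation}\label{eq:fit}
|\ip{\zeta_h}f|\le4\eta\quad\text{for all } f\in\Fcal\cup\{\pi,\ \omega_h\}\cup\{\pi\,q(y|\cdot)\}_y.
\end{equation}
Let $\hat J_t$ be the sample estimate of $\sum_{h<L}\gamma^h\ip{\pi\omega_h}R$.

\para{Step 2: Test Whether the Critic Improves the Model}
Define
\[
f_t(o,j)=(1-\gamma)o+\gamma Q(z_j,\pi),\qquad u_t(x)=Q(x)-\textstyle\sum_yq(y|x)f_t(y).
\]
Thus $u_t$ is the Bellman residual of the critic in the current model. Compute sample estimates $\hat S_t,\hat Z_t$ of
\[
S_t=\|u_t\|^2+4\ip{u_t}{\Tcal^\pi Q-Q},\qquad Z_t=\textstyle\sum_{h<L}\gamma^h\ip{\zeta_h}{\pi Q}.
\]
Neither requires double sampling. \emph{Accept} the critic if $\hat S_t\ge3\tau$. Acceptance shows that a critic is informative; it does not show that it is correct.

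\para{Step 3: Update}
If the critic is rejected, set $\tilde J_t=\hat J_t$. If it is accepted, set $\tilde J_t=\hat J_t+\hat Z_t$, append $\pi u_t,\omega_0,\ldots,\omega_{L-1}$ to $\Fcal$, and replace $q$ by
\[
q'(y|x)\propto q(y|x)\exp\big(4u_t(x)f_t(y)\big).
\]
All outputs are finally clipped to $[0,1]$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{asm:cov} and~\ref{asm:pool} hold, and let $\epsilon,\delta\in(0,1)$. Put
\[
\bar\epsilon=\epsilon+27H\sqrt C\,\alpha,\qquad
M=\frac{9HC\sqrt{|\Acal|\ln(4C)}+2\ln(3/\delta)}{p}.
\]
With $n=\mathrm{poly}(C,H,1/\epsilon,\ln(m/\delta))$ samples and $m\cdot\mathrm{poly}(n)$ arithmetic operations and function evaluations, \alg guarantees the following with probability at least $1-\delta$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|\tilde J_t-J(\pi_t)|\le\bar\epsilon$ whenever $Q_t$ is accurate;
\item $\sum_{t=1}^m\big(|\tilde J_t-J(\pi_t)|-\bar\epsilon\big)_+\le M$.
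\end{enumerate}
In particular, at most $M/\bar\epsilon$ policies have error $2\bar\epsilon$ or more.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The amplification of $\alpha$ by $O(H\sqrt C)$ is the same as in \cite[Theorem~4]{ZJ21}.

\begin{corollary}[Top-$k$ guarantees]\label{cor:topk}
On the same event, the following hold for every $k\le m$. The best shortlisted return is at least $J(\pi_t)-2\bar\epsilon-M/k$ for every $t$ with an accurate critic. The average return of the shortlist is within $2\bar\epsilon+M/k$ of the average of the $k$ best returns in the whole pool.
\end{corollary}
\begin{proof}
By (ii), some shortlisted policy has error at most $\bar\epsilon+M/k$. If $t$ is not shortlisted, that policy's estimate is at least $\tilde J_t\ge J(\pi_t)-\bar\epsilon$. For the second claim, pair the omitted members of the true top $k$ with their replacements, and sum (ii) over the pairs.
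\end{proof}

\para{Refitting Only a Few Critics}
Assumption~\ref{asm:pool} can also be arranged by design. Suppose an expensive OPE routine returns an accurate critic with probability at least $p_0$. Run it on each policy independently with probability $m_0/m$, and give the other policies the zero critic. Then $p=p_0m_0/m$, and for constant $\delta$ the mean absolute error over the pool is at most
\[
\bar\epsilon+O\big(HC\sqrt{|\Acal|\ln(4C)}\,/\,(p_0m_0)\big).
\]
The number of refits needed for a given mean error does not grow with $m$.

\section{How Many Policies Must Be Misjudged?}\label{sec:lower}
The bound $M$ does not shrink as the sample grows. We now show that this is unavoidable, and that its dependence on $H$, $C$ and $p$ is correct.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $C\ge32$, $H\ge\log_2C$ and $p\le1/2$. Fix any sample size $n$ and any algorithm, which may see the whole pool at once and evaluate its members at every state. Each statement below holds for some two-action instance satisfying Assumptions~\ref{asm:cov} and~\ref{asm:pool} with $\alpha=0$.
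\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Given $0<\epsilon\le c/\sqrt{\ln C}$: with probability at least $1/9$, the algorithm errs by $\epsilon$ or more on at least $c\,HC\sqrt{\ln C}/(p\epsilon)$ members of the pool.
\item Given $k\ge1$: the best policy in the pool has an exact critic, yet with probability at least $1/2$ all $k$ shortlisted policies fall short of it by at least $c\min\{1/\sqrt{\ln C},\ HC\sqrt{\ln C}/k\}$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:upper}, this determines the minimax number of misjudged policies in this regime, for two actions and a small constant $\delta$:
\[
\Theta\left(\frac{C\sqrt{\ln C}}{p\,\epsilon\,(1-\gamma)}\right).
\]
In the construction (Appendix~\ref{app:lower}), the outcome of each policy depends on a visible bit that tends to be favorable, and possibly on a hidden bit that tends to be unfavorable. A wrong critic ignores the hidden bit. It is then the exact critic of another MDP, which the data cannot distinguish from the true one. Coverage limits both how strongly such bits can be biased and how strongly they can affect the next state. These two limits correspond to the two increments in Proposition~\ref{prop:joint}.

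\section{Discussion and Conclusion}
Under the coverage assumption already used for tournaments, a policy usually does not need a good critic of its own. A small random fraction of accurate critics serves the whole pool, with a number of exceptions that we determine up to a constant for two actions. Several limitations remain.

\para{Practicality} The polynomial in Theorem~\ref{thm:upper} has high degree, and we have run no experiments. \alg needs no function class, but it takes $\epsilon$ and an upper bound on $C$ as inputs, as does the theoretical version of \texttt{BVFT}. Our results do not give a guarantee for Strategy~1 of \cite{ZJ21} itself.

\para{Remaining Gaps} We do not know whether the factor $\sqrt{|\Acal|}$ is needed for large action spaces. The factor $1/p$ is shown to be necessary for evaluation, but not for top-$k$ regret.

\para{Other Kinds of Data} The lower bound concerns independent transitions, and trajectories may allow better results. The upper bound uses the pointwise bound on $P$ in Assumption~\ref{asm:cov}; its proof does not extend to coverage of occupancies alone.

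\appendix
\section{Algorithm Details}\label{app:alg}
\para{Constants} Set
\[
\tau=\frac{\epsilon^2}{54^2H^2C},\quad L=\Big\lceil H\ln\frac{18}\epsilon\Big\rceil,\quad
T=\Big\lfloor\frac{\ln(4C)}\tau\Big\rfloor,\quad
N=\Big\lceil\Big(\frac{16C}{\tau}\Big)^2\Big(1+\sqrt{2\ln\tfrac{6m}\delta}\Big)^2\Big\rceil,
\]
and $n_\Fcal=T(L+1)+1$. Let $\eta$ be the largest number satisfying
\begin{equation}\label{eq:eta}
\eta\le\tau,\qquad4\eta L\le1,\qquad H\eta\big(2+8N+4\sqrt{n_\Fcal/\tau}\big)\le\epsilon/9.
\end{equation}

\para{Fitting $\omega_h$}
Start from $\omega=0$. In each round, estimate $\ip{\kappa_h-\omega}f$ for every test $f$ in \eqref{eq:fit}, with the current $\omega$ in place of $\omega_h$. If all estimates are at most $3\eta$ in absolute value, return $\omega$. Otherwise take the first violating $f$, let $\sigma$ be the sign of its estimate, and set
\[
\omega\leftarrow\mathrm{clip}_{[0,2C]}\big(\omega+\sigma\eta f/(2C^2)\big).
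\]
We cap this loop at $n_{\rm it}=\lfloor4C^4/\eta^2\rfloor+1$ rounds and the number of accepted critics at $T$. The proof shows that, with high probability, neither cap changes the run.

\para{Use of Data}
An \emph{epoch} is a stretch of the run that ends with an acceptance or with the last policy, so there are at most $T+1$ epochs. Each epoch has $Ln_{\rm it}+1$ fresh batches: one for each pair (step $h$, round), and a last one for $\hat J_t,\hat S_t,\hat Z_t$. All policies in an epoch share these batches.

Every estimate is an average of a function of one tuple and one initial state. Since $|\Acal|\le C$, this function is bounded in absolute value by $6HC^3$. We use batches of size
\[
\big\lceil2(6HC^3/\eta)^2\ln(6n_{\rm q}/\delta)\big\rceil,\qquad n_{\rm q}=m(T+1)(Ln_{\rm it}+1)(n_\Fcal+2N+3).
\]
All functions are needed only at the sampled states, paired with every action, and their values can be cached. This gives the sample size and running time in Theorem~\ref{thm:upper}.

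\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Until the last step, $\tilde J_t$ denotes the estimate before clipping. For a kernel $q$ on outcomes we write $(qf)(x)=\sum_yq(y|x)f(y)$.

\begin{lemma}[Sampling]\label{lem:event}
With probability at least $1-2\delta/3$, every estimate is within $\eta$ of its target, and there is a kernel $\tilde P(y|x)\le2C/N$ such that $\|\tilde Pf_t-\Tcal^{\pi_t}Q_t\|\le\tau/4$ for all $t$.
\end{lemma}
\begin{proof}
Condition on the pool, the anchors, and the batches of earlier epochs. This fixes $q$ and $\Fcal$ for the current epoch. For every $t\in[m]$, run Steps~1 and~2 from this state, whether or not the algorithm reaches $t$ in this epoch. The functions averaged on a batch depend only on earlier batches. Hoeffding's inequality and a union bound over at most $n_{\rm q}$ estimates prove the first claim with probability $1-\delta/3$.

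Let $\rho_x(z)=P(z|x)/\mu(z)\in[0,C]$ and $\bar\rho(x)=\frac1N\sum_j\rho_x(z_j)$. Under $\tilde P(\cdot|x)$, draw $o\sim\mathrm{Bernoulli}(HR(x))$. Independently, draw $j$ proportionally to $\rho_x(z_j)$ if $\bar\rho(x)\ge1/2$, and uniformly otherwise. Then $\tilde P\le2C/N$. With $V=Q_t(\cdot,\pi_t)$,
\[
|\tilde Pf_t-\Tcal^{\pi_t}Q_t|(x)\le2\Big|\frac1N\sum_j\rho_x(z_j)\big(V(z_j)-\EE_{P(\cdot|x)}V\big)\Big|+2|\bar\rho(x)-1|.
\]
Each expression inside absolute values on the right is an average of $N$ i.i.d.~centered vectors in $L^2(\mu)$ of norm at most $C$, so its expected norm is at most $C/\sqrt N$. By McDiarmid's inequality, with probability $1-\delta/3$ all $m+1$ such averages have norm at most $C(1+\sqrt{2\ln(6m/\delta)})/\sqrt N\le\tau/16$.
\end{proof}

The next four lemmas hold on this event.

\begin{lemma}[Weights]\label{lem:weights}
The fitting loop stops within its cap and achieves \eqref{eq:fit}. Moreover, $\|\pi\omega_h\|^2\le4C$, $\EE_\mu|\pi\zeta_h|\le4$, $\|\pi\zeta_h\|^2\le8C$, and
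\begin{gather}
\Big|J(\pi)-\hat J_t-\sum_{h<L}\gamma^h\ip{\zeta_h}{\pi Q^\pi}\Big|\le\eta+\epsilon/9,\label{eq:tele}\\
|\ip{\zeta_h}{\pi Q_t}-\ip{\zeta_h}{\pi u_t}|\le8N\eta.\label{eq:model}
\end{gather}
\end{lemma}
\begin{proof}
We argue by induction on $h$, starting from $\kappa_0\in[0,C]$ and $\ip{\kappa_0}\pi=1$. Suppose $\kappa_h\in[0,2C]$. Every test has norm at most $2C$, and an update has $\sigma\ip{\kappa_h-\omega}f\ge2\eta$. Clipping cannot increase the distance to $\kappa_h$, so each update lowers $\|\kappa_h-\omega\|^2$ by at least $\eta^2/C^2$. This quantity starts at no more than $4C^2$. The loop therefore stops in time, and then \eqref{eq:fit} holds.

By \eqref{eq:psi} and the test $f=\pi$,
\[
\ip{\kappa_{h+1}}\pi=\ip{\omega_h}\pi\le1+4\eta(h+1)\le2.
\]
Hence $\kappa_{h+1}\in[0,2C]$, which closes the induction. The three norm bounds follow from these mass bounds and $\omega_h,|\zeta_h|\le2C$.

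The Bellman equation gives
\[
\ip{\kappa_h}{\pi Q^\pi}=\ip{\zeta_h}{\pi Q^\pi}+\ip{\pi\omega_h}R+\gamma\ip{\kappa_{h+1}}{\pi Q^\pi}.
\]
Unrolling from $J(\pi)=\ip{\kappa_0}{\pi Q^\pi}$ leaves a remainder of at most $2\gamma^L\le\epsilon/9$, proving \eqref{eq:tele}. Finally, $\pi(Q_t-u_t)=\sum_yf_t(y)\,\pi q(y|\cdot)$ combines $2N$ tests with coefficients in $[0,1]$, proving \eqref{eq:model}.
\end{proof}

\begin{lemma}[Model updates]\label{lem:entropy}
We have $\sum_{t\ \mathrm{accepted}}(\tau+\|u_t\|^2)\le\ln(4C)$. A rejected accurate critic satisfies $\|u_t\|\le8\alpha+2\sqrt\tau$.
\end{lemma}
\begin{proof}
The potential $\EE_\mu\KL(\tilde P(\cdot|x)\,\|\,q(\cdot|x))$ is nonnegative and initially at most $\ln(4C)$. Hoeffding's lemma gives $\ln\EE_qe^{\lambda f_t}\le\lambda\,qf_t+\lambda^2/8$. Taking $\lambda=4u_t(x)$, an update lowers the potential by at least
\begin{align*}
4\ip{u_t}{\tilde Pf_t-qf_t}-2\|u_t\|^2
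&=\|u_t\|^2+S_t+4\ip{u_t}{\tilde Pf_t-\Tcal^\pi Q_t}\\
&\ge\|u_t\|^2+S_t-\tau,
\end{align*}
where we used $\|u_t\|\le1$. A critic that passes the test has $S_t\ge2\tau$. This proves the first claim, and also shows that a $(T+1)$-st critic cannot pass.

A rejected critic therefore has $S_t\le4\tau$. If it is accurate, then $\|\Tcal^\pi Q_t-Q_t\|_\infty\le2\alpha$, so $\|u_t\|^2\le4\tau+8\alpha\|u_t\|$. This gives the second claim.
\end{proof}

\begin{lemma}[Accurate critics]\label{lem:accurate}
If $Q_t$ is accurate, then $|\tilde J_t-J(\pi_t)|\le\bar\epsilon-2\epsilon/3$.
\end{lemma}
\begin{proof}
Replacing $Q^\pi$ by $Q_t$ in \eqref{eq:tele} gives
\[
|J(\pi)-\hat J_t-Z_t|\le\eta+\epsilon/9+4H\alpha.
\]
If $t$ is accepted, replacing $Z_t$ by $\hat Z_t$ adds at most $\eta$. If $t$ is rejected, then \eqref{eq:model}, Cauchy--Schwarz and Lemma~\ref{lem:entropy} give
\[
|Z_t|\le H\big(8N\eta+\sqrt{8C}\,(8\alpha+2\sqrt\tau)\big).
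\]
Now use \eqref{eq:eta}, $2H\sqrt{8C\tau}\le\epsilon/9$ and $4+8\sqrt{8C}\le27\sqrt C$. In both cases the error is at most $\epsilon/3+27H\sqrt C\alpha$.
\end{proof}

The next lemma replaces Proposition~\ref{prop:joint}. It applies to all critics, accurate or not.

\begin{lemma}[Total correction]\label{lem:correction}
There are $b_t\ge0$ such that $|\tilde J_t-\hat J_t|\le\epsilon/3+b_t$ for all $t$, and
\[
\textstyle\sum_tb_t\le W:=3HC\sqrt{|\Acal|\ln(4C)}.
\]
\end{lemma}
\begin{proof}
Set $b_t=0$ for rejected $t$. For a list $\Gcal$ of functions, define
\[
B_\Gcal=\tau\Big(\tau I+\sum_{f\in\Gcal}f\otimes f\Big)^{-1}.
\]
Then $0\preceq B_\Gcal\preceq I$, and $B_\Gcal$ decreases when the list is extended. Fix an accepted $t$, let $\Fcal$ and $\Fcal'$ be the lists before and after its update, and put $\Delta_t=\tr(\Gamma(B_\Fcal-B_{\Fcal'}))$. These increments telescope, so $\sum_t\Delta_t\le\tr\Gamma\le2C|\Acal|$.

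Fix $h$. Let $v=\pi u_t$, let $\Gcal$ be $\Fcal$ with $\omega_h$ appended, and let $B=B_\Gcal$. We bound the three terms of
\[
\ip{\zeta_h}v=\ip{(I-B)\zeta_h}v-\ip{B\omega_h}v+\ip{\kappa_h}{Bv},
\]
using $\|v\|\le\|u_t\|\le1$.
\begin{itemize}[leftmargin=*]
\item We have $(I-B)^2\preceq I-B\preceq\tau^{-1}\sum_{f\in\Gcal}f\otimes f$. By \eqref{eq:fit}, the first term is at most $4\eta\sqrt{n_\Fcal/\tau}$ in absolute value.
\item Since $\omega_h\in\Gcal$, we have $\|B\omega_h\|^2\le\ip{\omega_h}{B_{\{\omega_h\}}\omega_h}\le\tau$. The second term is at most $\sqrt\tau$ in absolute value.
\item Let $\Gcal'$ be $\Gcal$ with $v$ appended. The Sherman--Morrison formula and $\Fcal\subseteq\Gcal\subseteq\Gcal'\subseteq\Fcal'$ give
\[
\frac{Bv\otimes Bv}{\tau+\ip v{Bv}}=B_\Gcal-B_{\Gcal'}\preceq B_\Fcal-B_{\Fcal'}.
\]
By \eqref{eq:gamma} and Lemma~\ref{lem:weights}, $\ip{\kappa_h}{Bv}^2\le4C\ip{Bv}{\Gamma Bv}\le4C(\tau+\|u_t\|^2)\Delta_t$.
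\end{itemize}
Put $b_t=2H\sqrt{C(\tau+\|u_t\|^2)\Delta_t}$. Summing over $h$ and using \eqref{eq:model} and \eqref{eq:eta},
\[
|\hat Z_t|\le\eta+H\big(8N\eta+4\eta\sqrt{n_\Fcal/\tau}+\sqrt\tau\big)+b_t\le\epsilon/3+b_t.
\]
Cauchy--Schwarz and Lemma~\ref{lem:entropy} give $\sum_tb_t\le2H\sqrt{C\ln(4C)\cdot2C|\Acal|}\le W$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Part (i) follows from Lemma~\ref{lem:accurate}. For (ii), let $A_t$ be the indicator that $Q_t$ is accurate, and define
\[
\xi_t=\min\big\{1,\ \big(|\hat J_t-J(\pi_t)|-\bar\epsilon+\epsilon/3\big)_+\big\}.
\]
On the event of Lemma~\ref{lem:event}, Lemmas~\ref{lem:accurate} and~\ref{lem:correction} give $A_t\xi_t\le b_t$.

The variable $\xi_t$ depends only on the data, the earlier pairs, and $\pi_t$. Conditionally on these, Assumption~\ref{asm:pool} gives
\[
\EE\,e^{-A_t\xi_t}\le1-p(1-e^{-\xi_t})\le e^{-p\xi_t/2}.
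\]
Thus $\exp\sum_t(p\xi_t/2-A_t\xi_t)$ has expectation at most $1$. By Markov's inequality and a union bound with Lemma~\ref{lem:event}, with probability at least $1-\delta$,
\[
\sum_t\xi_t\le\frac2p\big(W+\ln(3/\delta)\big).
\]
After clipping, $(|\tilde J_t-J(\pi_t)|-\bar\epsilon)_+\le\xi_t+b_t$. This is immediate if $\xi_t=1$, and follows from Lemma~\ref{lem:correction} otherwise. The sum over $t$ is at most $(3W+2\ln(3/\delta))/p=M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Notation introduced in this subsection is local to it.

\para{Biased Bits with Bounded Density}
Let $\nu_l$ be the uniform distribution on $\{y\in\{\pm1\}^l:\sum_jy_j\ge0\}$. Its density with respect to the uniform distribution on the cube is at most $2$. A sum $X$ of $l$ uniform signs satisfies $\EE|X|\ge(\EE X^2)^{3/2}/(\EE X^4)^{1/2}\ge\sqrt{l/3}$. Hence each coordinate of $\nu_l$ has mean
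\[
c_l\ge\EE|X|/(2l)\ge1/(4\sqrt l).
\]

\para{The MDP}
Let $D=\lfloor\log_2C\rfloor-4\ge1$ and $K=\lfloor H\rfloor$. Let $g\ge1$ be an integer to be chosen, and put $d=Dg$. A \emph{type} is a triple $i=(\beta,\ell,j)\in\{\pm1\}^D\times[K]\times[d]$, so there are $G=2^DKDg$ types. The MDP is indexed by $\theta\in\{0,1\}^G$. It has actions $\pm1$ and four groups of states.
\begin{itemize}[leftmargin=*]
\item \emph{Tree states.} These are the internal nodes of a binary tree of depth $D$, whose root is the initial state. The actions choose children, and the action sequence $\beta$ enters room $\beta$.
\item \emph{Room states} $(\beta,\ell,u,v)$, with $\ell\in[K]$ and $u,v\in\{\pm1\}^d$. Entering room $\beta$ draws $\ell$ uniformly and, independently, $(u,-v)\sim\nu_{2d}$. Action $-1$ enters the same room afresh. Action $+1$ leads to an exit state.
\item \emph{Exit states} $w\in\{\pm1\}^G$. From $(\beta,\ell,u,v)$, the exit state is drawn as follows. Independently for each $j$, set $y_j=u_j$ with probability $1/2$. Otherwise set $y_j=v_j$ if $\theta_{(\beta,\ell,j)}=1$, and let $y_j$ be a fresh uniform sign if $\theta_{(\beta,\ell,j)}=0$. Draw an independent $\chi\sim\nu_g^{\otimes D}$ and set $w_{(\beta,\ell,j)}=y_j\chi_j$. All other coordinates of $w$ are independent uniform signs.
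\item \emph{Two absorbing states.} From an exit state, action $+1$ leads to the first, which pays $1-\gamma$ per step, and action $-1$ leads to the second. All other rewards are zero.
\end{itemize}
The distribution $\mu$ spreads mass $1/4$ uniformly over each group and takes uniform actions. The ratio $P(s'|x)/\mu(s')$ is at most $4\cdot2^D$, $8\cdot2^D$, $4\cdot2^D$ and $8$ on the four groups, respectively, and $d_0/\mu\le4\cdot2^D$. So Assumption~\ref{asm:cov} holds with $C_\Scal C_\Acal=16\cdot2^D\le C$.

\para{The Policies}
For $i=(\beta,\ell,j)$, policy $\pi_i$ plays the bits of $\beta$ at the successive levels of the tree. In any room it exits exactly when the label is $\ell$. It plays $w_i$ at exit state $w$, and $+1$ at the absorbing states. Then
\[
Q^{\pi_i}\big((\beta',\ell',u,v),+1\big)=\frac{\gamma^2}2\Big(1+c_g\,\mathbf 1\{(\beta',\ell')=(\beta,\ell)\}\,\frac{u_j+\theta_iv_j}2\Big).
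\]
Consequently $Q^{\pi_i}$ depends on $\theta$ only through $\theta_i$, and we denote it by $Q_i^{\theta_i}$. The function $Q_i^0$ does not involve $v$. The function $Q_i^1$ involves only $v_j$, and only on room states with the given $(\beta,\ell)$.

On entering a room, $\EE u_j=c_{2d}=-\EE v_j$, and the policy exits with probability $1/K$ at each step. Therefore
\[
J(\pi_i)=\frac{\gamma^{D+2}}{2(K(1-\gamma)+\gamma)}\Big(1+\frac{c_gc_{2d}(1-\theta_i)}2\Big).
\]
We have $\gamma^{D+2}\ge\gamma^H\ge1/4$ and $K(1-\gamma)+\gamma\le2$. So changing $\theta_i$ from $0$ to $1$ lowers the return by
\begin{equation}\label{eq:gap}
\Delta\ge\frac{c_gc_{2d}}{32}\ge\frac1{736\,g\sqrt D}.
\end{equation}

\para{The Critics}
The pool lists each $\pi_i$ one or more times. Each entry tosses an independent coin of bias $p$, and receives $Q_i^{\theta_i}$ on heads and $Q_i^0$ on tails. This satisfies Assumption~\ref{asm:pool}. Call type $i$ \emph{exposed} if $\theta_i=1$ and at least one of its coins shows heads.

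\para{Hiding $v$}
Split each room state into $40n^2$ copies, which keep its outgoing law and share its $\mu$-mass and incoming probabilities evenly. Rename the copies by a uniformly random permutation that preserves $(\beta,\ell,u)$. Returns and coverage are unchanged.

\begin{lemma}\label{lem:hide}
After a modification of the data that costs at most $1/20$ in total variation, the conditional law of the algorithm's input, given $\theta$ and the coins, depends only on the exposed types and their coins.
\end{lemma}
\begin{proof}
The \emph{visible part} of a room state consists of $(\beta,\ell,u)$ and those $v_j$ for which $(\beta,\ell,j)$ is exposed. Other states are entirely visible. Give the algorithm the map from state names to visible parts. The law of this map depends only on the exposed set, and together with the exposed types and their coins it determines the pool.

The data contain at most $2n$ occurrences of room states. Draw their copy indices without replacement, which costs at most $\binom{2n}2/(40n^2)\le1/20$ in total variation. Given the map and the visible parts of the data, the room names in the data are now distinct and uniformly random within their visible classes.

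It remains to consider the visible part of one tuple. The parameter $\theta$ affects only transitions out of rooms. Under $\mu$, the invisible coordinates $v_j$ are independent uniform signs. Using such a $v_j$ as $y_j$ therefore gives the same law as using a fresh sign. So the law of the visible tuple does not depend on $\theta_i$ for unexposed $i$, while $\theta_i=1$ for exposed $i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We use $2^D\ge C/32$, $K\ge H/2$ and $D=\Theta(\ln C)$.

(a) Take $g=\lfloor1/(1472\,\epsilon\sqrt D)\rfloor$, which is positive if $c$ is small enough. Then $\Delta\ge2\epsilon$ by \eqref{eq:gap}. Draw $\theta$ uniformly and list each policy $\lfloor1/(2p)\rfloor$ times, so that
\[
m=G\lfloor1/(2p)\rfloor=\Omega\big(HC\sqrt{\ln C}/(p\epsilon)\big).
\]
Type $i$ is unexposed with $\theta_i=0$ with probability $1/2$, and unexposed with $\theta_i=1$ with probability at least $1/4$. By Lemma~\ref{lem:hide}, the modified input has the same conditional law on these two events. Each entry of the pool therefore has error at least $\Delta/2$ with probability at least $1/4-1/20=1/5$. The number of such entries has mean at least $m/5$ and is at most $m$. It is thus at least $m/10$ with probability at least $1/9$.

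(b) Take $g=\lceil8k/(2^DKD)\rceil$, so that $G\ge8k$, and list each policy once. Choose $i^\star$ uniformly, and set $\theta_{i^\star}=0$ and $\theta_i=1$ otherwise. Policy $\pi_{i^\star}$ has an exact critic and beats every other policy by
\[
\Delta=\Omega\big(\min\{1/\sqrt D,\ 2^DK\sqrt D/k\}\big).
\]
Let $U$ be the set of unexposed types. Given $U$, the index $i^\star$ is uniform on $U$ and, by Lemma~\ref{lem:hide}, independent of the modified input. Since $|U|-1\sim\mathrm{Binomial}(G-1,1-p)$, the shortlist contains $i^\star$ with probability at most
\[
k\,\EE\frac1{|U|}+\frac1{20}\le\frac k{G(1-p)}+\frac1{20}<\frac12.
\]
In both parts, averaging yields a fixed $\theta$ and a fixed renaming for which the bound holds.
\end{proof}

\end{document}
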